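# Look Before You Buy

Claude

*Autonomous unpublished manuscript*

## The Value of Data When the Firm Chooses Whom to Measure

**Abstract**

I study a firm that buys its training data one entry at a time and sees each entry before choosing the next. The target variable is linear in many Gaussian covariates, and uncollected covariates act as noise. I derive the minimum cost of a given predictive accuracy, with its exact asymptotic constant, over all collection policies. Three findings emerge. (i) Relative to any dataset specified in advance, cost falls by a factor of order $\log d$, where $d$ is the effective number of parameters. (ii) A funnel that keeps measuring only the individuals who remain unexplained is asymptotically optimal, and its efficiency is determined by a convex envelope of the precision obtained from the leading covariates. (iii) Economies of scope depend on how concentrated the signal is. They vanish when covariates are equally informative. Under Zipf's law they are fully preserved if and only if the target $R^2$ is at most one half.

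**JEL Classification:** C11, C44, D83, L12.

**Keywords:** Value of data, Adaptive data collection, Economies of scope, Multi-stage sampling.

## 1 Introduction

Firms rarely have to buy a dataset in one piece. A lender sees who defaulted before it orders detailed reports, and a laboratory sees a patient's outcome before it runs further assays. Yet theories of the value of data usually describe a dataset by two choices made in advance: how many individuals, and which covariates. In Colla Rizzi (2025), the noise in such a dataset consists of the covariates that the firm did not collect. Each covariate therefore makes the others more informative, which generates economies of scope and a motive for acquisitions.

This view of noise has a second consequence. Every covariate bought about a person reveals part of that person's noise, and so tells the firm whether the next covariate is worth buying. *How much is it worth to look before buying, and what then becomes of the economies of scope?*

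I answer both questions when each entry of the data matrix has a price. The firm may use any rule. It can select on outcomes or covariates, change the order of measurement, and return to earlier individuals as its estimates improve.

First, *the gain from adaptive collection is unbounded and has an exact formula.* Suppose that recruiting an individual costs as much as one covariate. Let $P(u)$ be the reciprocal of the variance left unexplained by the strongest $d^u$ covariates. In a dataset fixed in advance, a unit of spending buys a bounded amount of precision. Under the best policy it buys, asymptotically,

$$2\kappa\log d,\qquad \kappa=\Big(\int_0^1\sqrt{\widehat P'(u)}\,du\Big)^2,$$

where $\widehat P$ is the greatest convex function below $P$ that starts at the origin.

Second, *one round of screening is generally not enough.* When signals follow Zipf's law and the target $R^2$ is $0.9$, a design with a single screen costs asymptotically at least $7.5$ times as much as the optimal funnel.

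Third, *covariates generate economies of scope only to the extent that they are cheap screens.* Two firms with many equally informative covariates do as well apart as together, whereas a compact set of strong covariates can keep its full effect on noise.

**Related Literature.** The data-generating process and the notion of value come from Colla Rizzi (2025). Dasaratha, Ortner, and Zhu (2026) study the choice of covariates by competing firms. In both papers, the choice precedes the data. Adaptivity is often useless in Gaussian problems because posterior variances do not depend on realizations (Liang, Mu, and Syrgkanis (2022), Mussmann (2026)). Here it matters because the firm sees outcomes before covariates.

The idea of measuring extreme individuals is old. It appears as selective genotyping in Lander and Botstein (1989) and Darvasi and Soller (1992). The closest result is Tao, Zeng, and Lin (2020), who derive optimal two-phase designs, based on extreme residuals, for a given division of variables into cheap and expensive ones. Whittemore and Halpern (1997) study multi-stage sampling. Cochran (1951) and Haupt, Castro, and Nowak (2011) use successive elimination to find good varieties and sparse signals. Cesa-Bianchi, Shalev-Shwartz, and Shamir (2011) and Hazan and Koren (2012) give worst-case rates for regression with few attributes per example. To my knowledge, no earlier work finds the sharp cost over all entry-by-entry policies.

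The lower bound uses the van Trees inequality (Gill and Levit (1995)) and a bound on total Fisher information, in the manner of Barnes, Han, and Özgür (2020). The resulting variational problem is a time reversal of the one governing the ground state of the generalized random energy model (Derrida (1985), Bovier and Kurkova (2004)). Its solution by an envelope is known there.

## 2 Model Setup

### 2.1 Data-Generating Process

Individual $i$ has target variable

$$y^i=\sum_k\beta_kx^i_k+\varepsilon^i,\qquad \beta_k\sim\mathcal N(0,1),\quad x_k^i\sim\mathcal N(0,s_k),\quad \varepsilon^i\sim\mathcal N(0,\sigma^2),$$

with all the $\beta_k$, $x_k^i$ and $\varepsilon^i$ independent. The sum runs over the covariates that are for sale, which may be finitely or countably many. Their *signals* are $s_1\ge s_2\ge\dots>0$. Write $S(j)=\sum_{k\le j}s_k$ and $S=\sum_ks_k$, and normalize $S+\sigma^2=1$.

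The term $\varepsilon^i$ collects the covariates that are not for sale. It is Gaussian, as in Assumption 1 of Colla Rizzi (2025). I make no approximation for covariates that the firm could buy and does not.

Set $b_k=\sqrt{s_k}\,\beta_k$ and $z_k=x_k/\sqrt{s_k}$, so that $y=\sum_kb_kz_k+\varepsilon$. Logarithms are natural.

### 2.2 Collection Policies

**Definition 1 (Policy).** At each step, a *policy* takes one of three actions, as a measurable function of everything observed so far:

1. recruit a new individual and observe $y^i$, at price $c\ge1$;
2. observe one covariate of a recruited individual, at price $1$;
3. stop.

The policy has *budget* $B$ if its total spending never exceeds $B$.

A policy is *fixed* if its purchases are listed in advance. This class includes all rectangular datasets. A policy has *one screen* if, for some number $j\ge0$, it buys the first $j$ covariates of every recruit and afterwards at most one further batch per recruit. Each batch may depend on all observations made before it is bought.

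### 2.3 Firm's Problem

After collecting, the firm sees all covariates of a new individual and predicts $y^0$ by its posterior mean $\hat y$. The *value* of the policy is $1-\mathbb E(y^0-\hat y)^2$, the out-of-sample $R^2$. Randomizing over policies cannot help, since value is an average over the random draw.

**Problem 1 (Data Collection).** For $v\in(0,S)$, find the infimum $C(v)$ of the budgets of policies with value at least $v$.

Define $C^{\rm fix}(v)$ and $C^{\rm one}(v)$ in the same way for the two restricted classes.

Given $v$, let the *water level* $\mu$ solve $\sum_k(s_k-\mu)^+=v$, and put

$$w_k=\Big(1-\frac{\mu}{s_k}\Big)^+,\qquad d=\sum_kw_k,\qquad \alpha_k=\min\Big\{1,\frac{s_k^2}{\mu^2}\Big\},\qquad D=\sum_k\alpha_k .$$

To interpret these quantities, suppose that the firm could buy a direct Gaussian signal of each $b_k$. The way to reach $v$ with the least total precision would be to buy precision $w_k/\mu$ about $b_k$. Thus $d/\mu$ is the *required precision*, and $d$ is the *effective number of parameters*. The number $r$ of covariates with $s_k>\mu$ satisfies

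$$d\le r\le\min\{D,1/\mu\}.\tag{1}$$

I consider a sequence of economies along which the signals, $c$ and $v$ may all vary.

**Assumption 1.** Along the sequence:

1. $\sigma^2\ge\delta$ for a constant $\delta>0$;
2. $d\to\infty$ and $\log D/\log d\to1$;
3. $\log c/\log d\to u_0\in[0,1)$;
4. $1/\big(1-S(\lfloor d^u\rfloor)\big)\to P(u)$ for every $u\in(0,1)$.

Part 2 says that the two counts of relevant covariates agree on a logarithmic scale. Part 3 says that recruitment is cheaper than a full profile. Part 4 always holds along a subsequence, by Helly's theorem. The *precision profile* $P$ is nondecreasing, with values in $[1,1/\delta]$.

## 3 Inference

### 3.1 The Score of an Individual

Suppose that the firm has bought the set $A$ of an individual's covariates. Define the *residual*, the *precision* and the *score* by

$$R_A=y-\sum_{k\in A}b_kz_k,\qquad p_A=\Big(\sigma^2+\sum_{k\notin A}b_k^2\Big)^{-1},\qquad M_A=p_AR_A .$$

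For $k\in A$, the derivative of the individual's log-likelihood in $b_k$ is $z_kM_A$. Hence $M_A^2$ measures how informative that individual is about all the purchased covariates at once.

**Lemma 1 (Precision Is a Clock).** *Fix $b$ with $|b|<\infty$ and no zero coordinate. Let a bounded number of an individual's covariates be revealed by any sequential rule. The observations can be generated from a standard Brownian motion $W$ so that, at every step, $p_A$ is a stopping time and $M_A=W(p_A)$.*

For a fixed set $A$, we have $\mathbb E[M_A^2\mid b]=p_A$. More covariates raise this mean, which is the source of economies of scope in Colla Rizzi (2025). But an adaptive firm need not accept the mean. It can watch many paths and keep paying only for those that move far from zero.

### 3.2 The Information Requirement

Let $L_i$ be total spending on individual $i$ and $M_i$ the final score. Both are zero if $i$ is never recruited.

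**Lemma 2 (Information Requirement).** *If a policy with budget $B$ has value at least $v$, then*

$$\frac d\mu\le\sum_i\mathbb E\big[M_i^2\min\{L_i,D\}\big]+c_\delta B,$$

*where $c_\delta$ depends only on $\delta$.*

Selecting large covariate values, or learning from the variance of outcomes, contributes only to the last term. Any unbounded gain must come from spending more on individuals with large scores.

**Proposition 1 (Fixed Datasets).** *Under Assumption 1,*

$$\frac{1}{c_\delta+1/\delta}\cdot\frac d\mu\le C^{\rm fix}(v)\le(1+o(1))\frac d\mu .$$

## 4 Optimal Collection

### 4.1 The Cost of Accuracy

Let $\widehat P$ be the greatest convex function on $[u_0,1)$ with $\widehat P(u_0)=0$ and $\widehat P\le P$ on $(u_0,1)$. Define the *screening efficiency*

$$\kappa=\Big(\int_{u_0}^1\sqrt{\widehat P'(u)}\,du\Big)^2 .$$

**Theorem 1 (Cost of Accuracy).** *Under Assumption 1,*

$$C(v)=(1+o(1))\,\frac{d/\mu}{2\kappa\log d}.$$

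*In particular, $C^{\rm fix}(v)/C(v)$ is of exact order $\log d$.*

The bound is approached by a *funnel*. The firm buys covariates in decreasing order of signal, pauses at several depths, and dismisses individuals whose estimated score has not risen by a prescribed amount. It buys the long tail of weak covariates only for the survivors.

The intuition is as follows. For each full profile, the firm can afford to bring about $d^{1-u}$ candidates to depth $d^u$. As depth goes from $d^u$ to $d^{u+du}$, it therefore keeps a fraction $d^{-du}$. Applying this selection to a Gaussian increment of variance $g(u)\,du$ raises the score by $\sqrt{2g(u)\log d}\;du$.

The firm can select only on variance it has already revealed, so $\int_{u_0}^ug\le P(u)$. Since the square root is concave, it smooths $g$ as far as this constraint allows, like a consumer who can save but cannot borrow. The result is $g=\widehat P'$.

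### 4.2 The Limits of a Single Screen

Let $\kappa_1=\sup_{u_0<u<1}(1-u)P(u)$.

**Proposition 2 (One Screen).** *Under Assumption 1,*

$$C^{\rm one}(v)\ge(1-o(1))\,\frac{d/\mu}{2\kappa_1\log d}.$$

A single screen must compromise between examining many candidates and examining them closely. A funnel can do both.

### 4.3 Economies of Scope

**Corollary 1 (When Noise Reduction Is Preserved).** *We have $\kappa_1\le\kappa\le(1-u_0)P(1^-)$. The second inequality is an equality if and only if*

$$P(u)\ge\frac{u-u_0}{1-u_0}\,P(1^-)\quad\text{for all }u\in(u_0,1).$$

When this condition holds, the gains from selection and from noise reduction multiply. When it fails, some noise is removed too late, after most candidates have been dismissed.

**Corollary 2 (Three Signal Distributions).** *Let $c=1$ and fix $S<1$.*

1. *If $s_k=S/t$ for $k\le t$, with $v$ fixed and $t\to\infty$, then $\kappa=1$ and*
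$$C(v)\sim\frac{v}{S(S-v)}\cdot\frac{t^2}{2\log t}.$$
2. *If $s_k\propto k^{-\vartheta}$ for all $k\ge 1$, with $\vartheta>1$ and $v\uparrow S$, then $\kappa=\kappa_1=1/(1-S)$.*
3. *If $s_k\propto1/k$ for $k\le t$ (Zipf's law), with $v$ fixed and $t\to\infty$, then $\kappa_1=1$ and*
$$\kappa=\begin{cases}\dfrac1{1-v},&v\le\frac12,\\[2ex]\dfrac1v\Big(1+\log\dfrac1{2(1-v)}\Big)^2,&v>\frac12.\end{cases}$$

Under Zipf's law, a single screen captures none of the noise reduction to first order. The funnel captures all of it up to $v=1/2$. Beyond that point, it captures a declining share.

## 5 Managerial Implications

**Depth vs. breadth.** An efficient dataset is broad and deep for different people. The funnel holds a few entries on very many individuals and long profiles on a vanishing fraction of them. Those long profiles absorb almost the whole budget.

**Whom to measure.** The valuable individuals are those whom the current model continues to get wrong. An extreme outcome stops being useful once a few cheap covariates explain it.

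**Size of the gain.** Convergence in Theorem 1 is slow. As an illustration, take $t=1000$ equal signals and $c=1$, and treat $y$ as standard normal. Profiling only individuals with $|y|>2.75$ yields

$$\frac{t\,\mathbb E[y^2;\,|y|>2.75]}{1+t\Pr(|y|>2.75)}\approx8$$

units of squared initial score per unit spent. The figure without screening is about $1$, and the asymptotic formula gives $2\log t\approx13.8$.

## 6 Application: Data-driven Acquisitions

An incumbent and an entrant have access to disjoint covariates. Each firm on its own is an economy of Section 2 in which the other's covariates are not for sale. The merged firm has access to both sets. Take $c=1$ and $t\to\infty$, with the other parameters fixed.

**Proposition 3 (Which Acquisitions Create Value).**

1. *Suppose that there are $t$ covariates with signal $S/t$, where $S<1$, and that the total budget is $\varphi t^2/(2\log t)$ with $\varphi>0$. The firms hold shares $\iota\in(0,1)$ and $1-\iota$ of both covariates and budget. The merged firm's optimal value tends to $V=\varphi S^2/(1+\varphi S)$. The separate values tend to $\iota V$ and $(1-\iota)V$.*
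2. *Suppose that the incumbent has $t$ equal signals with sum $S_I$, and the entrant has $\lfloor t^{u_E}\rfloor$ equal signals with sum $S_E$, where $0<u_E<1$ and $S_I+S_E<1$. Fix $v\in(0,S_I)$. The incumbent's cost of value $v$, divided by the merged firm's cost of value $S_E+v$, tends to*
$$\kappa=\begin{cases}\dfrac1{1-S_E},&u_E+S_E\le1,\\[2ex]\Big(\sqrt{u_E}+\sqrt{\dfrac{(1-u_E)S_E}{1-S_E}}\Big)^2,&u_E+S_E>1.\end{cases}$$

Part 1 is the equal-signal setting in which Colla Rizzi (2025, Section 6.1) finds a positive gain from merging fixed datasets. Once collection is optimized, that gain tends to zero.

Part 2 shows where gains remain. Holding the entrant's total signal fixed, its data are a better complement when they are more compact. The factor $\kappa$ equals the full noise reduction $1/(1-S_E)$ for small $u_E$ and tends to $1$ as $u_E\to1$. An efficiency defense should therefore consider how cheaply the acquired covariates explain variance, as well as how much they explain.

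## 7 Conclusion

When noise consists of uncollected covariates, buying data also reveals whose data to buy. The gain is logarithmic in the number of parameters, and a convex envelope gives its constant. The same envelope determines which economies of scope survive optimal collection.

The result is asymptotic, and it uses Gaussian tails and linearity among extreme individuals. It also requires per-entry prices and some noise that cannot be bought away. I leave open the cases of other noise distributions and of $\sigma^2\to0$.

## A Proofs

I use two elementary facts throughout. First, the predictor $\sum_k\hat b_kz_k^0$ has value $S-\mathbb E|\hat b-b|^2$, and the optimal predictor takes this form with $\hat b$ the posterior mean. Value $v$ thus corresponds to the estimation loss

$$S-v=\mu r+\sum_{k>r}s_k.\tag{2}$$

Second, $s_k\le1/k$, so

$$\sigma^2+\sum_{k>j}b_k^2\quad\text{has mean }1-S(j)\text{ and variance at most }2/j.\tag{3}$$

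### A.1 Inference

**Proof of Lemma 1.** Initially $M_\varnothing\sim\mathcal N(0,p_\varnothing)$. Suppose that the rule has revealed $A$ and selects $k$. Write $p=p_A$ and $p'=p_{A\cup\{k\}}$. The selection is a function of past observations, so Gaussian conditioning gives

$$z_k\mid\text{past}\sim\mathcal N(b_kM_A,\;1-b_k^2p).\tag{4}$$

Using $b_k^2=1/p-1/p'$, it follows that $M_{A\cup\{k\}}=p'(R_A-b_kz_k)$ is conditionally $\mathcal N(M_A,p'-p)$.

Now start from a Brownian motion $W$. Set $y=W(p_\varnothing)/p_\varnothing$, and answer each request by

$$z_k=\frac1{b_k}\Big(\frac{W(p)}p-\frac{W(p')}{p'}\Big).$$

Each new time $p'$ exceeds $p$ and is known at time $p$, so it is a stopping time. By the strong Markov property, this construction has the same transition laws. ∎

**Proof of Lemma 2.** *Step 1: Fisher information.* Let $A_i,R_i,p_i$ be the final set, residual and precision of recruit $i$. Actions are functions of earlier observations. The likelihood is therefore $\prod_i\sqrt{p_i}\exp(-p_iR_i^2/2)$, up to a factor free of $b$. Its logarithmic derivative in $b_k$ is $U_k=\sum_iU_{ik}$, where

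$$U_{ik}=\begin{cases}z^i_kM_i,&k\in A_i,\\ b_k(M_i^2-p_i),&k\notin A_i,\end{cases}$$

and $U_{ik}=0$ if $i$ is not recruited.

Evaluated at any intermediate step, $U_{ik}$ equals $\mathbb E[z_k^i\varepsilon^i/\sigma^2\mid b,\text{observations so far}]$. Given $b$, it is thus a centered, square-integrable martingale. Only one individual's term changes at each step, so these martingales are orthogonal. Hence $J_k\equiv\mathbb EU_k^2=\sum_i\mathbb EU_{ik}^2$.

The likelihood of given observations is smooth and bounded in $b_k$. Integration by parts against the Gaussian prior gives $\mathbb E[(\hat b_k-b_k)(U_k-b_k/s_k)]=1$. By Cauchy–Schwarz and $\mathbb E[U_k\mid b]=0$,

$$\mathbb E(\hat b_k-b_k)^2\ge(1/s_k+J_k)^{-1}.$$

*Step 2: linearization.* The function $f_k(J)=s_k-(1/s_k+J)^{-1}$ is concave. At $J=w_k/\mu$ it has value $(s_k-\mu)^+$ and slope $\mu^2\alpha_k$. Since $\alpha_kw_k=w_k$,

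$$v\le\sum_kf_k(J_k)\le v+\mu^2\Big(\sum_k\alpha_kJ_k-\frac d\mu\Big).$$

Therefore $d/\mu\le\sum_i\mathbb E\sum_k\alpha_kU_{ik}^2$.

*Step 3: one individual at a time.* Condition on $b$ and on the complete data of everyone except $i$. This determines whether $i$ is recruited. If so, $i$'s covariates are revealed by a sequential rule, and Lemma 1 applies. Put $M_*=\sup_{p\le1/\delta}|W(p)|$.

By (4), when $z_k$ is bought at current score $M$, its square has conditional mean at most $1+b_k^2M^2$ and conditional variance at most $2+4b_k^2M^2$. Let $N$ be the sum, over the purchases on $i$, of $\alpha_k(z_k^2-\mathbb E[z_k^2\mid\text{past}])$. Then

$$\mathbb EN^2\le2\,\mathbb EL_i+4|b|^2\,\mathbb EM_*^2 .$$

Since $\sum_{k\in A_i}\alpha_k\le\min\{L_i,D\}$,

$$\sum_k\alpha_kU_{ik}^2\le M_i^2\min\{L_i,D\}+M_*^2|N|+|b|^2\big(M_*^4+(M_*^2+1/\delta)^2\big).$$

The moments of $M_*$ depend only on $\delta$, and $L_i\ge1$. By Cauchy–Schwarz, the last two terms have conditional expectation at most $\frac12c_\delta(1+|b|^2)\,\mathbb EL_i$ for a suitable $c_\delta$. Sum over $i$, and use $\sum_iL_i\le B$ and $\mathbb E|b|^2\le1$. ∎

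**Proof of Proposition 1.** For a fixed policy, $L_i$ is constant and $\mathbb EM_i^2\le1/\delta$. Lemma 2 gives the lower bound.

For the upper bound, buy covariate $k\le r$ for the first $n_k=\lceil(1+s_k)w_k/\mu\rceil$ individuals. Given $b$, the product $z_ky$ has mean $b_k$ and variance $\sigma^2+|b|^2+b_k^2$, whose expectation is $1+s_k$. Estimating $b_k$ by $w_k$ times the sample mean of $z_ky$ gives loss

$$(1-w_k)^2s_k+w_k^2(1+s_k)/n_k\le\mu(1-w_k)+\mu w_k=\mu.$$

Set $\hat b_k=0$ for $k>r$. By (2), the value is at least $v$. By (1), the cost is $d/\mu+O(c/\mu)$, and $c=o(d)$. ∎

### A.2 The Variational Problem

Fix an integer $m\ge4$, and put $h=(1-u_0)/m$ and $u_l=u_0+lh$. Let

$$P_0=0,\qquad P_l=P(u_l)\ \ (0<l<m),\qquad P_m=1/\delta,\qquad \Delta_l=P_l-P_{l-1}.$$

For $e\in\mathbb R_+^m$, write $T_l(e)=e_l+\dots+e_m$, with $T_{m+1}=0$. Define

$$\Phi(e)=\sum_{l=1}^m\sqrt{\Delta_le_l},\qquad K_m=\max\{\Phi(e):T_l(e)\le1-u_{l-1}\text{ for }1\le l\le m\}.$$

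To *trim $e$ by $\rho$* is to replace it by the vector $e'$ with $T_l(e')=(T_l(e)-\rho)^+$. Then $0\le e'\le e$ and $\sum_l(e_l-e_l')\le\rho$. By Cauchy–Schwarz,

$$\Phi(e')\ge\Phi(e)-\sqrt{\rho/\delta}.\tag{5}$$

Call $g\ge0$ *feasible* if $G(u)\equiv\int_{u_0}^ug\le P(u)$ on $(u_0,1)$.

**Lemma 3 (Envelope).** *The maximum of $\int_{u_0}^1\sqrt g$ over feasible $g$ is $\sqrt\kappa$. Moreover, $\widehat P(1^-)=P(1^-)$ and*

$$\sqrt\kappa\le K_m\le\sqrt\kappa+\sqrt{h/\delta}.$$

*Proof.* The function $u-u_0$ is an admissible convex minorant. Hence $\widehat P$ is continuous at $u_0$, its derivative is at least $1$, and $\widehat P'$ is feasible. For each $u'\in(u_0,1)$, the function $P(u')(u-u')^+/(1-u')$ is also admissible. This gives $\widehat P(1^-)=P(1^-)$.

If $\widehat P(u)<P(u^-)$, then $\widehat P$ is affine near $u$, since otherwise a short chord would raise it. Let $\lambda=1/(2\sqrt{\widehat P'})$, using right derivatives. This function is bounded and nonincreasing. The measure $-d\lambda$ is carried by points where $\widehat P(u)=P(u^-)$, and at such points $G\le\widehat P$ for every feasible $g$. By concavity and Fubini's theorem,

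$$\int\Big(\sqrt g-\sqrt{\widehat P'}\Big)\le\int\lambda\,(g-\widehat P')=\lambda(1^-)\,(G-\widehat P)(1^-)+\int(G-\widehat P)\,(-d\lambda)\le0.$$

This proves the first claim.

Given a feasible $g$, let $e_l$ be the length of the interval $\{u:P_{l-1}<G(u)\le P_l\}$. Since $G(u)>P_{l-1}$ forces $u>u_{l-1}$, we have $T_l(e)\le1-u_{l-1}$. Cauchy–Schwarz on each interval gives $\int\sqrt g\le\Phi(e)$. Thus $\sqrt\kappa\le K_m$.

Conversely, trim a maximizer for $K_m$ by $h$, obtaining $e'$ with $T_l(e')\le1-u_l$. In particular, $e'_m=0$. Whenever $e_l'>0$, set $g=\Delta_l/e_l'$ on $(1-T_l(e'),\,1-T_{l+1}(e'))$, and set $g=0$ elsewhere. On the $l$-th interval, $u>u_l$ and $G(u)\le P_l\le P(u)$. So $g$ is feasible, and $\sqrt\kappa\ge\int\sqrt g=\Phi(e')\ge K_m-\sqrt{h/\delta}$. ∎

### A.3 Lower Bounds

**Lemma 4 (Paying for a Brownian Path).** *Let $0=q_0\le\dots\le q_m$, with $m\ge1$, and let $\tau\le q_m$ be a stopping time for $W$. Let $L\ge1$ be an integrable random variable. Suppose that $L\ge\ell_l$ on $\{\tau>q_l\}$ for $0\le l<m$, where $0<\ell_l\le D$. For each $\gamma\in(0,1)$, there is $\bar e\in\mathbb R^m_+$ such that*

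$$T_l(\bar e)\le\frac1\gamma\Big(\log\frac D{\ell_{l-1}}+(1-\gamma)^{-m/2}\Big)\quad(1\le l\le m)$$

*and*

$$\mathbb E\big[W(\tau)^2\min\{L,D\}\big]\le2\Big(\sum_l\sqrt{(q_l-q_{l-1})\,\bar e_l}\Big)^2\,\mathbb EL.$$

*Proof.* Put $X_l=W(\tau\wedge q_l)-W(\tau\wedge q_{l-1})$ and $\chi_l=X_l^2/\big(2(q_l-q_{l-1})\big)$, with $\chi_l=0$ if $q_l=q_{l-1}$. Define

$$\bar e_l=\mathbb E[\chi_l\min\{L,D\}]/\mathbb EL.$$

The second claim is Minkowski's inequality for $W(\tau)=\sum_lX_l$, under the weight $\min\{L,D\}$.

For the first claim, optional stopping and Jensen's inequality give $\mathbb E[\exp(\gamma\chi_l)\mid\mathcal F_{q_{l-1}}]\le(1-\gamma)^{-1/2}$. The event $H=\{\tau>q_{l-1}\}$ belongs to $\mathcal F_{q_{l-1}}$. Iterating and then applying Markov's inequality,

$$\mathbb E\big[\exp(\gamma T_l(\chi))\mathbf 1_H\big]\le(1-\gamma)^{-m/2}\Pr(H)\le(1-\gamma)^{-m/2}\,\mathbb EL/\ell_{l-1}.$$

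Outside $H$ we have $T_l(\chi)=0$. So, for every $x\ge0$,

$$T_l(\chi)\min\{L,D\}\le xL+\frac D\gamma\exp\big(\gamma(T_l(\chi)-x)\big)\mathbf 1_H .$$

Take $x=\gamma^{-1}\log(D/\ell_{l-1})$ and then expectations. ∎

**Proof of Theorem 1: lower bound.** Fix $m\ge4$ and $\eta,\gamma\in(0,1)$. Set $q_l=(1+\eta)P_l$ and $\ell_l=d^{u_l-\eta}$. Call $b$ *typical* if, for each $0<l<m$, every set $A$ of at most $\ell_l$ covariates has $p_A\le q_l$.

I first show that $b$ is typical with probability tending to one. With $j=\lfloor d^{u_l}\rfloor$, every such set satisfies

$$\frac1{p_A}\ge\sigma^2+\sum_{k>j}b_k^2-\ell_l\max_{k>j}b_k^2 .$$

By (3), the first two terms together converge in probability to $1/P_l$. For any fixed integer $n\ge2$,

$$\mathbb E\max_{k>j}b_k^2\le\Big(\sum_{k>j}\mathbb Eb_k^{2n}\Big)^{1/n}=O(j^{-1+1/n}).$$

Choosing $n>1/\eta$ makes the last term vanish in probability, as required.

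Now take a policy with budget $B$ and value at least $v$. Condition on $b$ and on everyone except a recruit $i$, as in the proof of Lemma 2. Let $\tau=p_i\le1/\delta$.

If $b$ is typical and $0<l<m$, then $\tau>q_l$ implies $L_i\ge|A_i|>\ell_l$. Also $L_i\ge c\ge\ell_0$ for large $d$. So Lemma 4 applies. Because $\log D\sim\log d$, the vector $e=\gamma\bar e/\log d$ satisfies $T_l(e)\le1-u_{l-1}+2\eta$ for large $d$. By (5),

$$\mathbb E\big[M_i^2\min\{L_i,D\}\big]\le\frac{2(1+\eta)}\gamma\Big(K_m+\sqrt{2\eta/\delta}\Big)^2\log d\;\,\mathbb EL_i .$$

If $b$ is not typical, apply Lemma 4 with one block, $q_1=1/\delta$ and $\ell_0=1$. This gives the bound $O(\log d)\,\mathbb EL_i$. Both bounds are uniform over policies and over the conditioning variables.

Sum over $i$ and average over $b$, using $\sum_iL_i\le B$. Lemma 2 yields

$$\frac d\mu\le\Big[\frac{2(1+\eta)}\gamma\Big(K_m+\sqrt{2\eta/\delta}\Big)^2+o(1)\Big]B\log d .$$

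Let $\eta\to0$, $\gamma\to1$ and $m\to\infty$, and apply Lemma 3. ∎

**Proof of Proposition 2.** Let the screen have size $j$, and put $p=p_{\{1,\dots,j\}}$. Condition as above. The further batch, and hence $L_i$, is then determined by $i$'s first-phase data. By Lemma 1, the conditional mean of $M_i^2$ given those data is at most $W(p)^2+1/\delta$.

Apply Lemma 4 with one block, $\tau=q_1=p$ and $\ell_0=\min\{c+j,D\}$. Together with Lemma 2, this gives

$$\frac d\mu\le\Big(\frac2\gamma\,\mathbb E[p]\log\frac D{\ell_0}+O(1)\Big)B.$$

Pass to a subsequence along which $\log\ell_0/\log d\to u\in[u_0,1]$. If $u=1$, the factor multiplying $B$ is $o(\log d)$. If $u<1$, then (3) and $p\le1/\delta$ give $\mathbb E[p]\le P(u')+o(1)$ for every $u'\in(u,1)$. Moreover, $P(u')\le\kappa_1/(1-u')$. Letting $u'\downarrow u$ and $\gamma\uparrow1$ bounds the factor by $(2\kappa_1+o(1))\log d$. ∎

### A.4 The Funnel

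**Proof of Theorem 1: upper bound.** Fix $\eta\in(0,1)$ and a large $m$. Constants below may depend on $m,\eta,\delta,u_0$ and $P$.

Trim a maximizer for $K_m$ by $3h$, and set $e_l=0$ wherever $\Delta_l=0$. The resulting vector satisfies

$$\Phi(e)\ge\sqrt\kappa-\sqrt{3h/\delta}>0,\qquad T_l(e)\le(1-u_l-2h)^+.\tag{6}$$

It is supported on $I=\{1\le l\le m-2:\Delta_l>0\}$, a set that contains $1$. Put

$$j_l=\lfloor d^{u_l}\rfloor,\qquad j=j_{m-2}\le d^{1-2h},\qquad a_l=\sqrt{2\Delta_le_l\log d},\qquad a=\sum_{l\in I}a_l=\Phi(e)\sqrt{2\log d}.$$

Let $\Lambda=\operatorname{diag}(\Delta_l)_{l\in I}$. Say that $\xi\in\mathbb R^I$ *passes test $l$* if $|\xi_l-a_l|\le1$.

Fix $\zeta>0$ so small that, for large $d$, every symmetric $\Sigma$ with $\|\Sigma-\Lambda\|\le\zeta$ has the following properties.

* **(a)** $\Sigma$ is positive definite, $\|\Sigma^{-1}\|=O(1)$, and $\mathbf 1'\Lambda\Sigma^{-1}\xi\ge(1-\eta)a$ whenever $\xi$ passes all tests.
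* **(b)** Under $\mathcal N(0,\Sigma)$, the probability of passing all tests with index at most $l$ is within a factor $d^{h/4}$ of $d^{-(e_1+\dots+e_l)}$.

Property (a) can be ensured because $\mathbf 1'\Lambda\Sigma^{-1}\xi=a+O(\zeta a)+O(1)$. For (b), the logarithm of the marginal Gaussian density on the relevant box is $-(e_1+\dots+e_l)\log d+O(\zeta\log d)+O(\sqrt{\log d})$.

Finally, set

$$n_0=\lceil1/\mu\rceil,\qquad n_k=\Big\lceil\frac{w_k}{(1-\eta)^3\mu a^2}\Big\rceil\quad(j<k\le r).$$

For large $d$, we have $n_k\le n_0$ and $c\le d^{u_1}$.

*The policy.*

1. Recruit $n_0$ individuals and buy their first $j$ covariates. For $k\le j$, let $\tilde b_k$ be the sample mean of $z_ky$. For any later individual, define
$$\tilde R_l=y-\sum_{k\le j_l}\tilde b_kz_k,\qquad \xi_l=P_l\tilde R_l-P_{l-1}\tilde R_{l-1}\quad(l\in I).$$
2. Recruit $n_0$ more individuals and buy their first $j$ covariates. Let $\hat\Sigma$ be their sample mean of $\xi\xi'$. Abort if $\|\hat\Sigma-\Lambda\|>\zeta$.
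3. Recruit candidates one at a time. For $l\in I$ in increasing order, buy covariates up to $j_l$, and dismiss the candidate at the first failed test. Continue until $n_0$ candidates have survived. Abort if spending in this step would exceed $d^{1-h}/\mu$.
4. For $j<k\le r$, buy covariate $k$ for the first $n_k$ survivors. Let $\bar b_k$ be their sample mean of $z_k/\hat\omega$, where $\hat\omega=\mathbf 1'\Lambda\hat\Sigma^{-1}\xi$.

After an abort, recruit $n_0$ new individuals instead. Buy covariate $k$ for the first $n_k$ of them, and let $\bar b_k$ be their sample mean of $z_ky$. In either case, use the estimate

$$\hat b_k=\tilde b_k\ \ (k\le j),\qquad \hat b_k=w_k\bar b_k\ \ (j<k\le r),\qquad \hat b_k=0\ \ (k>r).$$

The posterior mean does at least as well.

*Cost.* By (1), spending never exceeds

$$\sum_{j<k\le r}n_k+O(d^{1-h}/\mu)\le(1+o(1))\,\frac{d/\mu}{2(1-\eta)^3\,\Phi(e)^2\log d}.\tag{7}$$

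*Probability of an abort.* As in Proposition 1,

$$\mathbb E\sum_{k\le j}(\tilde b_k-b_k)^2\le2j\mu\le2d^{-2h}.\tag{8}$$

Given $b$ and $\tilde b$, the vector $\xi$ of a new individual is centered Gaussian. Call its covariance $\Sigma$. For large $d$ it is almost surely nonsingular: $(y,z_1,\dots,z_j)$ is nondegenerate, and each $\xi_l$ involves one of these variables that the earlier ones do not.

If $\tilde b$ were exact, then for $1\le l\le l'$ we would have $\operatorname{Cov}(\tilde R_l,\tilde R_{l'})=\sigma^2+\sum_{k>j_{l'}}b_k^2$. If these quantities equalled their limits $1/P_{l'}$, then $\operatorname{Cov}(P_l\tilde R_l,P_{l'}\tilde R_{l'})=P_l$, and so $\Sigma=\Lambda$. By continuity, (3), (8) and the Chebyshev and Markov inequalities,

$$\Pr(\|\Sigma-\Lambda\|>\zeta/2)=O(d^{-h}).$$

Put $\Xi=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\mathrm{Id}\|$. This is the error of a sample covariance of $n_0$ standard Gaussian vectors of fixed dimension. Hence

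$$\mathbb E[\Xi^2\mid b,\tilde b]=O(\mu).\tag{9}$$

Suppose that $\|\Sigma-\Lambda\|\le\zeta/2$. By (9), Step 2 aborts with probability $O(\mu)=O(1/d)$. If Step 3 had no spending cap, then (b), (6) and Wald's identity would bound its expected cost per survivor by

$$\sum_{l\in I}2d^{u_l}\,d^{\,T_l(e)+h/2}\le2m\,d^{1-3h/2}.$$

By Markov's inequality, the cap binds with probability $O(d^{-h/2})$. Altogether,

$$\Pr(\text{abort})=O(d^{-h/2}).\tag{10}$$

*Loss without an abort.* Condition on $b$, on Steps 1 and 2, and on the full vectors $\xi$ of all candidates. These determine the survivors and whether an abort occurs.

For $k>j$, we have exactly $\operatorname{Cov}(z_k,\xi_l\mid b,\tilde b)=b_k\Delta_l$. The survivors' values of $z_k$ are therefore conditionally independent. Each has variance at most $1$ and mean $b_k\omega$, where $\omega=\mathbf 1'\Lambda\Sigma^{-1}\xi$.

The matrices $\hat\Sigma^{1/2}\Sigma^{-1}\hat\Sigma^{1/2}$ and $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ have the same eigenvalues. Hence $\|\Sigma^{-1}-\hat\Sigma^{-1}\|\le\|\hat\Sigma^{-1}\|\,\Xi$. Applying (a) to $\hat\Sigma$ and using $|\xi|=O(a)$, every survivor has

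$$\hat\omega\ge(1-\eta)a,\qquad|\omega/\hat\omega-1|\le\rho,$$

where $\rho$ is a constant multiple of $\Xi$. Thus $\bar b_k$ has bias at most $\rho|b_k|$ in absolute value, and variance at most

$$\frac1{n_k(1-\eta)^2a^2}\le\frac{(1-\eta)\mu}{w_k}.$$

For $j<k\le r$, the conditional mean of $(\hat b_k-b_k)^2$ is therefore at most

$$(1-w_k)^2b_k^2+(1-\eta)\mu w_k+2\rho\,w_k(1-w_k)b_k^2+\rho^2b_k^2.\tag{11}$$

*Loss after an abort.* Now $\bar b_k$ is conditionally unbiased, and the conditional loss is at most

$$(1-w_k)^2b_k^2+2(1+|b|^2)\,\mu a^2w_k.\tag{12}$$

*Total loss.* Sum over $j<k\le r$ and take expectations, using $(1-w_k)s_k=\mu$. The first term is common to (11) and (12). Together with the second term of (11), it contributes at most

$$\mu(r-j)-\eta\mu(d-j).$$

By (9), the last two terms of (11) contribute $O(\mu^{3/2}d+\mu)$. By (10) and Cauchy–Schwarz, the last term of (12) contributes $O(\mu d\cdot d^{-h/4}\log d)$. By (8), the coordinates $k\le j$ contribute $O(\mu j)$. All three are $o(\mu d)$. Therefore

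$$\mathbb E|\hat b-b|^2\le\mu r+\sum_{k>r}s_k-\eta\mu d+o(\mu d).$$

By (2), the policy has value at least $v$ for large $d$. In (7), let $\eta\to0$ and $m\to\infty$, and use (6). ∎

### A.5 Corollaries and Application

**Proof of Corollary 1.** For each $u\in(u_0,1)$, the function $g=\frac{P(u)}{1-u}\mathbf 1_{(u,1)}$ is feasible. Lemma 3 gives $\kappa\ge\kappa_1$. By Cauchy–Schwarz, $\kappa\le(1-u_0)\widehat P(1^-)=(1-u_0)P(1^-)$, with equality if and only if $\widehat P$ is affine. This happens exactly when the line from $(u_0,0)$ to $(1,P(1^-))$ lies below $P$. ∎

**Proof of Corollary 2.** Here $u_0=0$.

*Part 1.* We have $\mu=(S-v)/t$, $d=tv/S$, $D=t$ and $P\equiv1$. Theorem 1 gives the cost.

*Part 2.* Both $d$ and $D$ are of order $\mu^{-1/\vartheta}$, and $P\equiv1/(1-S)$.

*Part 3.* Write $s_k=S/(kH_t)$, where $H_t$ is the harmonic number. Then $v=SH_r/H_t-r\mu$ and $r\mu\le S/H_t$, so $\log r/\log t\to v/S$. From $s_{r+1}\le\mu<s_r$, we get $d\ge(r-1)/2$ and $D\le5r$. Assumption 1 therefore holds with $P(u)=1/(1-vu)$, which gives $\kappa_1=1$.

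The function $P$ is convex, and $P(u)/u$ is minimized over $(0,1]$ at $u^*=\min\{1,1/(2v)\}$. So $\widehat P$ is the ray from the origin up to $u^*$ and equals $P$ afterwards. If $v\le1/2$, then $\kappa=P(1^-)$. Otherwise,

$$\sqrt\kappa=\frac1{\sqrt v}+\int_{1/(2v)}^1\frac{\sqrt v}{1-vu}\,du=\frac1{\sqrt v}\Big(1+\log\frac1{2(1-v)}\Big).\qquad∎$$

**Proof of Proposition 3.** *Part 1.* The cost coefficient $v/(S(S-v))$ in Corollary 2 is continuous and strictly increasing in $v$. Setting it equal to $\varphi$ gives the limit $V$. For a firm with share $\iota$, the same calculation applies with $(t,S,\varphi)$ replaced asymptotically by $(\iota t,\iota S,\varphi/\iota)$. This gives $\iota V$.

*Part 2.* In both economies, $\mu\sim(S_I-v)/t$, $d\sim tv/S_I$ and $D\sim t$. The incumbent alone has $P\equiv1$. The merged firm has $P=1$ on $(0,u_E)$ and $P=1/(1-S_E)$ on $(u_E,1)$. By Theorem 1, the cost ratio tends to the merged firm's $\kappa$.

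Its envelope is the line from $(0,0)$ to $(1,1/(1-S_E))$ if $u_E\le1-S_E$. Otherwise, it consists of two segments that meet at $(u_E,1)$. Integrating $\sqrt{\widehat P'}$ gives the two expressions. ∎
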